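# Optimal Power Allocation for Average Detection Probability with Imperfect Channel Knowledge at the Transmitter

Claude

*Autonomous unpublished manuscript*

***Abstract*—The allocation of power over a flat fading Gaussian channel is studied with the aim of maximizing the average Neyman-Pearson detection probability under average and peak power constraints. The receiver knows the channel, but the transmitter has only an estimate. The estimation error is isotropic Gaussian, independent of the estimate, and of arbitrary variance, and the estimated gain has a continuous distribution. For every false alarm probability and every number of receive antennas, the optimal policy is shown to be almost surely unique and unimodal in the estimated gain. It has at most one discontinuity, which is an upward jump. The jump is present exactly when the average power budget is below a critical value. These results extend the characterization of Sarıtaş et al., which requires perfect channel knowledge, and correct their discontinuity theorem in the peak-limited case. The main step is a proof that the detection probability averaged over Rician fading has at most two inflection points in the transmit power.**

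***Index Terms*– Detection probability, power allocation, imperfect channel state information, Neyman-Pearson, log-concavity.**

## I. Introduction

A transmitter that tracks a fading channel can spend its power where it is most useful. When the criterion is capacity, this leads to water-filling [2]. When the criterion is the detection probability at a false alarm level $\alpha$, the problem is harder because the objective need not be concave. In [3], it is shown that the detection probability of a coherent receiver is concave in the signal power for $\alpha\ge\mathcal Q(2)$, and has two inflection points otherwise. Corresponding results for noncoherent detection are obtained in [4]. In the recent work [5], the optimal power distribution is derived for detecting a target with a Gaussian reflection coefficient. In none of [3]–[5] does the transmitter adapt to an observed channel state.

The adaptive problem is treated by Sarıtaş, Dulek, Sezer, Gezici, and Yüksel [1], which is the closest earlier work. There, the transmitter is assumed to know the channel gain exactly. For $\alpha>\mathcal Q(2)$, the optimal power is shown to be a continuous function of the gain that first rises and then falls [1, Theorem 1]. For $\alpha<\mathcal Q(2)$, it is stated to have exactly one positive jump [1, Theorem 2].

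In practice, the channel state information (CSI) at the transmitter is noisy or outdated. The objective is then an average of detection curves at different scales, and it no longer depends only on the product of power and gain. Averaging preserves convexity or concavity, a fact used for error rates in [6]. However, it can create inflection points and additional modes (see Sec. IV). To the best of our knowledge, the structure of the optimal policy under imperfect CSI has not been determined.

In this paper, that structure is determined for isotropic Gaussian estimation errors, a receiver that knows the channel, and a continuously distributed estimate. The contributions are as follows:

- The detection probability averaged over the estimation error is shown to be either strictly concave in the power, or concave, then convex, then concave (Lemma 1). This extends the scalar result of [3] to Rician fading of any dimension.
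- The optimal policy is shown to be unique and unimodal, with at most one discontinuity, for every error variance and every $\alpha\in(0,1)$ (Proposition 1 and Theorem 1). Even with perfect CSI, [1] asserts unimodality only for $\alpha>\mathcal Q(2)$.
- A necessary and sufficient condition for the jump is obtained (Theorem 2). When $\alpha<\mathcal Q(2)$, the jump is present at every budget only if the critical budget equals the peak limit. For an unbounded gain, this happens exactly when the CSI is perfect and there is no peak limit. In particular, [1, Theorem 2] needs an additional hypothesis.

Sec. II describes the model and Sec. III presents the results. Sec. IV gives two examples and Sec. V concludes. The longer proofs are in the Appendix.

## II. Problem Formulation

The receiver tests
$$\mathcal H_0:\ Y=\sigma N,\qquad \mathcal H_1:\ Y=\sqrt P\,h+\sigma N,$$
where $h\in\mathbb R^n$, $n\ge1$, is the channel, $N\sim\mathcal N(0,I_n)$, and $P$ is the transmit power. A complex channel with $L$ receive antennas corresponds to $n=2L$. As in [1], the receiver knows $h$ and uses the level-$\alpha$ Neyman-Pearson test for each realization. Its detection probability is $\mathcal Q(\tau-\sqrt P\|h\|/\sigma)$, where $\tau=\mathcal Q^{-1}(\alpha)$. Here $\mathcal Q$ is the standard normal tail function, and $\varphi$ will denote the standard normal density.

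The transmitter observes $\hat h$, where
$$h=\hat h+\sigma_e Z,\qquad Z\sim\mathcal N(0,I_n)\ \text{independent of }\hat h .$$
For Rayleigh fading, this covers minimum mean-square error estimation and feedback delay. Let $\gamma=\|\hat h\|^2/\sigma^2$ and $\varepsilon=\sigma_e/\sigma\ge0$. By rotational invariance, the detection probability given $\hat h$ is
$$\Phi(P,\gamma)=\mathbb E\,\mathcal Q\big(\tau-\sqrt P\,\|\sqrt\gamma\,e_1+\varepsilon Z\|\big),\tag{1}$$
where $e_1$ is a unit vector. The problem is
$$\sup_{0\le P(\cdot)\le P_{peak}}\mathbb E\,\Phi(P(\gamma),\gamma)\quad\text{s.t.}\quad \mathbb E\,P(\gamma)\le\overline P,\tag{2}$$
over measurable policies.

Throughout, $0<\alpha<1$, $0<\overline P<P_{peak}\le\infty$, and $\gamma$ has a distribution on $(0,\infty)$ without atoms. The problem of [1] is the case $n=1$, $\varepsilon=0$.

Subscripts on $\Phi$ denote partial derivatives. The function $\Phi$ is continuous for $P\ge0$ and smooth for $P,\gamma>0$. It satisfies $\Phi_P>0$, $\Phi_\gamma>0$, and $\Phi_P(0+,\gamma)=\infty$ (see (6) and (11)). Also, $\Phi(P,\gamma)\to1$ as $\gamma\to\infty$ for each $P>0$.

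## III. Optimal Power Allocation

In this section, the shape of $\Phi$ is analyzed first. Problem (2) is then decomposed, and its solution is characterized.

### A. Convexity/Concavity Properties

**Lemma 1.** *For each $\gamma>0$, one of the following holds.*

*(i) $\Phi(\cdot,\gamma)$ is strictly concave. This is always the case when $\alpha\ge\mathcal Q(2)$.*

*(ii) There are $0<I_1(\gamma)<I_2(\gamma)<\infty$ such that $\Phi_{PP}>0$ on $(I_1,I_2)$ and $\Phi_{PP}<0$ on $(0,I_1)\cup(I_2,\infty)$. Moreover, $\varepsilon^2I_1<1$.*

*Proof:* See Appendix B. ∎

The next lemma shows that nonconcavity persists as the estimated gain increases.

**Lemma 2.** *If $\Phi_{PP}(P,\gamma)>0$ and $\gamma'>\gamma$, then $\Phi_{PP}(P',\gamma')>0$ for some $P'\in(0,P]$. If $\alpha<\mathcal Q(2)$, then $\Phi_{PP}(1/\gamma,\gamma)>0$ for all large $\gamma$.*

*Proof:* See Appendix C. ∎

Consequently, the open set
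$$\Gamma_0=\{\gamma>0:\ \Phi_{PP}(P,\gamma)>0\text{ for some }P<P_{peak}\}$$
is empty for $\alpha\ge\mathcal Q(2)$. For $\alpha<\mathcal Q(2)$, it is a half-line $(\gamma_0,\infty)$ with $\gamma_0\ge0$.

The interaction between power and gain is described next.

**Lemma 3.** *(a) $\partial_P(\Phi_\gamma/\Phi_P)>0$ for all $P,\gamma>0$.*

*(b) There is a positive, continuously differentiable function $P_0$ with $P_0'<0$ such that $\Phi_{P\gamma}(P,\gamma)$ has the sign of $P_0(\gamma)-P$.*

*(c) $\Phi_{PP}(P,\gamma)<0$ whenever $P\ge P_0(\gamma)$.*

*Proof:* See Appendix D. ∎

Part (a) is a Spence-Mirrlees condition of the kind used in monotone comparative statics [7]. It will force every jump to be upward.

### B. Dual Decomposition and Strong Duality

Following the decomposition in [1], fix $\lambda>0$ and let $\mathcal M(\lambda,\gamma)$ be the set of maximizers of $\Phi(P,\gamma)-\lambda P$ over $0\le P\le P_{peak}$. Let $P_\lambda(\gamma)=\max\mathcal M(\lambda,\gamma)$.

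The set $\mathcal M(\lambda,\gamma)$ is nonempty and lies in $(0,1/\lambda]$, and $\mathcal M$ has a closed graph. Each $P\in\mathcal M(\lambda,\gamma)$ satisfies
$$\Phi_P(P,\gamma)\ge\lambda,\quad\text{with equality if }P<P_{peak}.\tag{3}$$
Comparing $P$ with any finite level $\delta\in(0,P_{peak}]$ gives
$$P\le\delta+\big(1-\Phi(\delta,\gamma)\big)/\lambda.\tag{4}$$
Finally, adding two optimality inequalities shows that
$$\lambda<\lambda'\ \Longrightarrow\ \max\mathcal M(\lambda',\gamma)\le\min\mathcal M(\lambda,\gamma).\tag{5}$$

**Lemma 4.** *There is a continuous, strictly increasing function $\kappa:\Gamma_0\to(0,\infty)$, unbounded if $\Gamma_0\neq\emptyset$, with the following properties.*

*(a) $\mathcal M(\lambda,\gamma)$ is a singleton unless $\gamma\in\Gamma_0$ and $\lambda=\kappa(\gamma)$.*

*(b) If $\lambda=\kappa(\gamma)$, then $\mathcal M(\lambda,\gamma)=\{P^-,P^+\}$ with $P^-\le I_1(\gamma)$ and $P^+\ge\min\{I_2(\gamma),P_{peak}\}>I_1(\gamma)$. The left and right limits of $P_\lambda$ at $\gamma$ are $P^-$ and $P^+$, respectively.*

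*Proof:* See Appendix E. ∎

By the closed graph property, $P_\lambda$ is continuous wherever $\mathcal M$ is a singleton. Hence $P_\lambda$ has at most one discontinuity.

**Proposition 1.** *There is a unique $\lambda^*>0$ with $\mathbb E P_{\lambda^*}(\gamma)=\overline P$. The policy $P^*=P_{\lambda^*}$ solves (2), and every solution equals $P^*$ almost surely.*

*Proof:* Let $p(\lambda)=\mathbb EP_\lambda(\gamma)\le1/\lambda$. For each $\lambda$, the set $\mathcal M(\lambda,\gamma)$ is almost surely a singleton, so $p$ is continuous by bounded convergence. By (5), $p$ is nonincreasing.

If $P<P'<P_{peak}$ and $\lambda P'<\Phi(P',\gamma)-\Phi(P,\gamma)$, then $P_\lambda(\gamma)>P$. Thus $p(\lambda)\uparrow P_{peak}$ as $\lambda\downarrow0$, and $p$ takes the value $\overline P$.

If $p(\lambda)=p(\lambda')$ with $\lambda\ne\lambda'$, then $P_\lambda=P_{\lambda'}$ almost surely. By (3), both policies then equal $P_{peak}$ almost surely. Since $\overline P<P_{peak}$, the multiplier $\lambda^*$ is unique.

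For any feasible policy,
$$\mathbb E\Phi(P(\gamma),\gamma)\le\mathbb E[\Phi(P(\gamma),\gamma)-\lambda^*P(\gamma)]+\lambda^*\overline P\le\mathbb E\Phi(P^*(\gamma),\gamma).$$
Equality requires $P(\gamma)\in\mathcal M(\lambda^*,\gamma)$ almost surely. ∎

In particular, there is no duality gap. For $\varepsilon=0$, this was obtained in [1] from Lyapunov's convexity theorem.

### C. Characterization of Optimal Power Allocation

In the following, $P^*$ is regarded as a function on all of $(0,\infty)$.

**Theorem 1.** *For every $n\ge1$, $\varepsilon\ge0$, and $\alpha\in(0,1)$, the optimal policy is positive, and $P^*(\gamma)\to0$ as $\gamma\to\infty$. There is a finite $\gamma^*\ge0$ such that the following hold.*

*(i) $P^*$ is nondecreasing for $\gamma\le\gamma^*$ and nonincreasing for $\gamma\ge\gamma^*$.*

*(ii) The monotonicity is strict outside the possibly empty interval on which $P^*=P_{peak}$.*

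*(iii) $P^*$ has at most one discontinuity. If there is one, it is an upward jump at a point $\tilde\gamma\le\gamma^*$.*

*If $\varepsilon=0$, then $\gamma^*>0$.*

*Proof:* See Appendix F. ∎

To determine when the jump occurs, let
$$\lambda_c=\inf_{\gamma\in\Gamma_0}\kappa(\gamma),$$
with $\inf\emptyset=\infty$. This constant depends on $(\alpha,n,\varepsilon,P_{peak})$ but not on the distribution of $\gamma$. Define the critical budget as $\overline P_c=\mathbb EP_{\lambda_c}(\gamma)$, with $\overline P_c=0$ if $\lambda_c=\infty$ and $\overline P_c=P_{peak}$ if $\lambda_c=0$.

**Theorem 2.** *If $\overline P\ge\overline P_c$, then $P^*$ is continuous. If $\overline P<\overline P_c$, then $P^*$ has exactly one jump. It is located at $\tilde\gamma=\kappa^{-1}(\lambda^*)$ and passes over the whole interval $(I_1(\tilde\gamma),\min\{I_2(\tilde\gamma),P_{peak}\})$. Furthermore:*

*(i) $\overline P_c>0$ if and only if $\alpha<\mathcal Q(2)$.*

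*(ii) $\lambda_c=0$ if and only if $\alpha<\mathcal Q(2)$, $\varepsilon=0$, and $P_{peak}=\infty$. In all other cases $\overline P_c\le1/\lambda_c$, and $\overline P_c<P_{peak}$ if $\gamma$ has unbounded support.*

*(iii) Let $\alpha<\mathcal Q(2)$. If $\varepsilon=0$, then*
$$\lambda_c=\frac{t_1\varphi(t_1-\tau)}{2P_{peak}},\qquad t_1=\frac{\tau-\sqrt{\tau^2-4}}2 .$$
*If $P_{peak}=\infty$, then $\lambda_c=c(\alpha,n)\,\varepsilon^2$ for a constant $c(\alpha,n)>0$.*

*Proof:* See Appendix G. ∎

Thus, in the absence of a peak limit, any positive error variance removes the jump once the budget reaches $1/(c(\alpha,n)\varepsilon^2)$.

**Remark 1:** If $\gamma$ has a positive density on $(0,\infty)$, as for Rayleigh fading, then no optimal policy can avoid the jump when $\overline P<\overline P_c$. For other distributions, $\tilde\gamma$ may lie outside the support.

## IV. Examples

**A continuous policy with $\alpha<\mathcal Q(2)$.** Let $n=1$, $\varepsilon=0$, $\alpha=\mathcal Q(5/2)$, $\overline P=1$, and $P_{peak}=3$. Let $\gamma$ be exponential with mean $1000$. Then $t_1=1/2$ and $\lambda_c=\varphi(2)/12>0.004$.

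For $\gamma\ge100$, (4) with $\delta=49/\gamma$ and $\mathcal Q(4.5)<4\cdot10^{-6}$ gives $P_{\lambda_c}(\gamma)<0.491$. Since $\Pr[\gamma<100]<0.1$, it follows that $\overline P_c<0.3+0.491<\overline P$. By Theorem 2, the optimal policy is continuous. Hence the jump asserted in [1, Theorem 2] is absent here. The policy reaches $P_{peak}$ before the convex part of the detection curve becomes feasible.

**Failure for a general error law.** Let $F(u)=\mathcal Q(\tau-\sqrt u)$. Suppose that the true gain equals $\gamma$ or $\delta\gamma$ with equal probabilities, so that (1) is replaced by $\frac12[F(P\gamma)+F(\delta P\gamma)]$. Fix $\lambda$, take $P_{peak}=\infty$, and let $\delta\to0$.

At $\gamma=1$ and at $\gamma=1/\delta$, the Lagrangian tends, for $P>0$, to a constant plus $F(P)/2-\lambda P$. Its maximizers stay bounded away from zero because $F'(0+)=\infty$. At $\gamma=\delta^{-1/2}$, it tends to $(1+\alpha)/2-\lambda P$, and its maximizers tend to zero. Thus, for small $\delta$, the policy is not unimodal, although it is optimal for its own average power. Theorem 1 therefore requires an assumption on the error law.

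## V. Conclusions and Extensions

For isotropic Gaussian errors in the transmitter's CSI, the detection-optimal power policy has been shown to have one peak and at most one jump. This holds for every error variance, dimension, and false alarm level, and an exact condition for the jump has been given. The proofs use both the isotropy of the error and the receiver's knowledge of the channel. Correlated errors and imperfect CSI at the receiver are not covered.

## APPENDIX

### A. Preliminaries

*Perfect CSI.* Let $\varepsilon=0$, $t=\sqrt{P\gamma}$, and $K(t)=t(\tau t-t^2-1)\varphi(t-\tau)$. Then
$$\Phi_P=\frac{t\varphi(t-\tau)}{2P},\quad \Phi_{PP}=\frac{K(t)}{4P^2},\quad \frac{\Phi_\gamma}{\Phi_P}=\frac P\gamma,\quad \Phi_{P\gamma}=\frac{t\varphi(t-\tau)}{4P\gamma}(1+\tau t-t^2).\tag{6}$$
Lemmas 1–3 follow directly in this case, with $I_1=t_1^2/\gamma$ and $P_0=(\tau+\sqrt{\tau^2+4})^2/(4\gamma)$. In the rest of Appendices A–D, it is assumed that $\varepsilon>0$.

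*Two known inequalities.*

**(F1)** If a density $\mu$ on an interval satisfies $-(\log\mu)''\ge1/w$, then $\operatorname{Var}f\le w\,\mathbb E[(f')^2]$ for smooth $f$ of finite variance [8, Theorem 4.1].

**(F2)** If $W\ge0$ has a log-concave density, then $\mathbb EW^2\le2(\mathbb EW)^2$ [9].

*Bessel functions.* For an integer $k\ge1$, let $B_k$ be the moment generating function of one coordinate of a uniform unit vector in $\mathbb R^k$. It is a normalized modified Bessel function, and [10]
$$B_k''+\frac{k-1}zB_k'=B_k,\qquad B_k'=\frac zkB_{k+2},\qquad B_k(z)=\prod_{i\ge1}\Big(1+\frac{z^2}{j_i^2}\Big),\tag{7}$$
where $j_i$ are the positive zeros of $J_{k/2-1}$. Define
$$R_k=B_k'/B_k,\qquad \zeta_k=zR_k,\qquad \xi_k=z^2R_k'.$$
The next lemma collects bounds of a familiar type. Related log-concavity results appear in [11], and the barrier argument for the Riccati equation is the method of [12].

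**Lemma 5.** *For $z>0$, the following hold.*

*(a) $\zeta_k$ is a strictly increasing, concave function of $z^2$, and $R_k/z$ is strictly decreasing. Also, $0<R_k\le1$ and $0\le\xi_k<\zeta_k$.*

*(b) $\xi_n\le n/2$ and $\xi_{n+2}\le n$.*

*(c) $-z^3R_n''<2n$.*

*Proof:* By (7), $\zeta_k=\sum_i2z^2/(z^2+j_i^2)$. Moreover, $R_k$ and $R_k'$ are the mean and the variance of a variable with values in $[-1,1]$. These facts give (a).

Dropping the index, (7) yields $\xi=z^2-\zeta^2-(k-1)\zeta$. Since $z\zeta'=\zeta+\xi$, differentiation gives
$$z\xi'=(3-k)\xi+(k-1-2\xi)\zeta.\tag{8}$$
Let $c>\max\{1,(k-1)/2\}$. At a point where $\xi=c$, (8) and $\zeta>\xi$ give $z\xi'<2c(1-c)<0$. As $\xi(0)=0$, the level $c$ is never reached. Thus $\xi_k\le\max\{1,(k-1)/2\}$. In addition, $\xi_1=z^2/\cosh^2z\le1/2$. This proves (b).

For (c), let $k=n$ and $\omega=-z^3R''=2\xi-z\xi'$. By (8), $\omega=(2\zeta+n-1)\xi-(n-1)\zeta$, and hence
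$$z\omega'=2\xi^2+6\zeta\xi-(n-1)(\zeta-\xi)-(2\zeta+n-1)\omega .$$
At a point where $\omega=2n$, the right side is less than $8\zeta\xi-4n\zeta\le0$. Since $\omega(0)=0$, (c) follows. ∎

*Integral representation.* Put
$$\rho=\varepsilon\sqrt P,\quad a=\frac{\sqrt\gamma}\varepsilon,\quad b=\frac a\rho,\quad w=\frac{\rho^2}{1+\rho^2},\quad \Theta=\rho\,\frac{\partial}{\partial\rho},\tag{9}$$
where $\Theta$ is taken at fixed $a$. For $k\in\{n,n+2\}$, let
$$U_k=\int_0^\infty r^n\varphi(\rho r-\tau)e^{-r^2/2}B_k(ar)\,dr=\rho^{-n-1}\int_0^\infty t^n\varphi(t-\tau)e^{-t^2/(2\rho^2)}B_k(bt)\,dt.\tag{10}$$
Gaussian decay justifies all differentiations under the integral below. Write $\Phi=\mathbb E\mathcal Q(\tau-\rho\|ae_1+Z\|)$, differentiate in $\rho$ and in $a$, and pass to polar coordinates. Using $B_n'=zB_{n+2}/n$, this gives
$$\Phi_P=\frac{\varepsilon^2C\,U_n}{2\rho},\qquad \Phi_\gamma=\frac{C\rho\,U_{n+2}}{2n\varepsilon^2},\qquad C=c_ne^{-a^2/2},\tag{11}$$
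with a constant $c_n>0$.

Let $\ell_k=\Theta\log U_k$. By (11), $\Phi_{PP}$ has the sign of $\ell_n-1$, and $\Phi_{P\gamma}$ has the sign of $\ell_{n+2}+1$. By (10), $\ell_k\to0$ as $\rho\to0$, and $U_k=O(\rho^{-n-1})$ as $\rho\to\infty$.

Let $\mathbb E_k$ denote expectation under the probability density
$$\mu_k(t)\propto t^n e^{\tau t-t^2/(2w)}B_k(bt),\qquad t>0 .$$
By Lemma 5(b),
$$-(\log\mu_k)''=\frac1w+\frac{n-\xi_k(bt)}{t^2}\ge\frac1w.\tag{12}$$
Put $\eta(t)=t(\tau-t)$. Differentiating the two forms in (10) gives
$$\ell_k=\mathbb E_k\eta=-(n+1)+\mathbb E_k\big[t^2/\rho^2-\zeta_k(bt)\big].\tag{13}$$
Therefore, the function
$$S_k(t)=n+1+\ell_k+\zeta_k(bt)-t^2/\rho^2$$
has mean zero. For any fixed polynomial $f$, the same two forms give
$$\Theta\,\mathbb E_kf=\mathbb E_k[tf']+\operatorname{Cov}_k(\eta,f)=-\mathbb E_k[fS_k].\tag{14}$$

### B. Proof of Lemma 1

The index $k=n$ is omitted. If $\tau\le2$, then $\eta<1$ for almost every $t>0$. Hence $\ell<1$, and (i) holds.

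Now let $\tau>2$. It will be shown that, as $\rho$ grows, $\ell$ increases from zero, then decreases to zero, and is negative afterwards.

*Step 1: A first-order inequality.* Since $t\eta'=2\eta-\tau t$, (14) gives
$$\Theta\ell=\operatorname{Var}\eta+2\ell-\tau\mathbb Et .$$
By (F1) and (12), $\operatorname{Var}\eta\le w\mathbb E(\tau-2t)^2=w(\tau^2-4\ell)$. The identity $\int_0^\infty\mu'=0$ reads $\mathbb E[n/t+\tau-t/w+bR(bt)]=0$, so $\mathbb Et>w\tau$. Hence
$$\Theta\ell<2\ell(1-2w).\tag{15}$$
In particular, $\Theta\ell<0$ at every zero of $\ell$.

Since $\partial_\rho U>0$ at $\rho=0$, we have $\ell>0$ for small $\rho$. Also, $U\to0$ as $\rho\to\infty$. Thus there is a finite $\rho_0$ such that $\ell>0$ on $(0,\rho_0)$ and $\ell<0$ on $(\rho_0,\infty)$.

Fix a point of $(0,\rho_0)$ at which $\Theta\ell=0$. By (15), $w<1/2$ there. Steps 2–4 show that $\Theta^2\ell<0$ at this point.

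*Step 2: Two log-concave densities.* Let $m=n+1+\ell>n+1$ and $z=bt$. Then $S/t=m/t+bR(z)-t/\rho^2$, and Lemma 5 gives
$$(S/t)'=\frac{\xi(z)-m}{t^2}-\frac1{\rho^2}<0,\qquad (S/t)''=\frac{2m+z^3R''(z)}{t^3}>0 .$$
So $S$ has a single zero $t_S$, where it passes from positive to negative.

On $(t_S,\infty)$, the function $-S/t$ is positive and concave. By (12), the product $-S\mu=t\,(-S/t)\,\mu$ therefore satisfies
$$-\big(\log(-S\mu)\big)''\ge1/w .\tag{16}$$

On $(0,t_S)$, $S$ is a positive concave function of $t^2$, so $S''\le S'/t$. With $q=tS'/S$, this gives
$$(\log S)''\le\frac{q-q^2}{t^2}\le\frac1{4t^2}.$$
By (12) and $\xi\le n/2$, we have $(\log\mu)''\le-1/(2t^2)$. Hence $S\mu$ is log-concave on $(0,t_S)$.

Since $\mathbb ES=0$, the positive and negative parts of $S\mu$ have the same mass $m_0>0$. Put $y=t-\tau/2$ and $c=t_S-\tau/2$. Let $X_1$ and $X_2$ have the law of $y$ under the normalized positive and negative parts, respectively. Both have log-concave densities, and
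$$-\tau/2<X_1<c<X_2,\qquad \mathbb E[f(y)S]=m_0\big(\mathbb Ef(X_1)-\mathbb Ef(X_2)\big).$$

*Step 3: The second derivative.* We have $\eta=\tau^2/4-y^2$ and $\mathbb E[\eta S]=-\Theta\ell=0$. Therefore
$$\mathbb EX_1^2=\mathbb EX_2^2=:V .$$
For all $\rho$, (14) and $t\eta'=\eta-t^2$ give
$$\Theta\ell=\ell-\ell^2+\mathbb E[\eta^2-t^2].$$
Differentiating again and using (14) at the critical point, we get $\Theta^2\ell=-\mathbb E[(\eta^2-t^2)S]$. Now $\eta^2-t^2$ equals $y^4-\tau y$ plus a linear combination of $1$ and $y^2$, and both of these are orthogonal to $S$. Thus
$$\Theta^2\ell=m_0\big[\mathbb EX_2^4-\mathbb EX_1^4-\tau(\mathbb EX_2-\mathbb EX_1)\big].\tag{17}$$

*Step 4: The sign of (17).* We first claim that $\mathbb EX_1\le0\le\mathbb EX_2$.

Suppose that $c\le0$. Then $\mathbb EX_1<0$ and $\mathbb EX_2^2=\mathbb EX_1^2\ge c^2$. For $W=X_2-c$, the latter means $\mathbb EW^2\ge2|c|\,\mathbb EW$. By (F2), $\mathbb EW\ge|c|$, which is $\mathbb EX_2\ge0$. If $c>0$, the symmetric argument with $W=c-X_1$ proves the claim.

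Let $c^+=\max\{c,0\}$, so that $c^+\le\mathbb EX_2$. Taking expectations in $(X_1+\tau/2)(c^+-X_1)\ge0$ gives
$$V\le c^+\mathbb EX_1+\frac\tau2(c^+-\mathbb EX_1)\le\frac\tau2(\mathbb EX_2-\mathbb EX_1).$$
By (F1), (16), and $w<1/2$,
$$\mathbb EX_2^4-\mathbb EX_1^4=\operatorname{Var}(X_2^2)-\operatorname{Var}(X_1^2)\le4wV<2V\le\tau(\mathbb EX_2-\mathbb EX_1).$$
Hence (17) is negative.

*Step 5: Conclusion.* The function $\ell$ vanishes at both ends of $(0,\rho_0)$, and each of its critical points in this interval is a strict local maximum. So it has exactly one critical point there. If $\max\ell\le1$, then (i) holds. Otherwise, $\ell$ crosses the level one exactly twice, which gives the sign pattern in (ii). At the first crossing $\Theta\ell>0$, so (15) gives $w<1/2$. This is $\varepsilon^2I_1<1$. ∎

### C. Proof of Lemma 2

Let $v(x,s)=\mathbb EK(\|x+\sqrt sZ\|)$, with $K$ as in (6). This function is radial in $x$ and continuous on $\mathbb R^n\times[0,\infty)$. It satisfies $v(0,0)=0$ and solves the heat equation $v_s=\frac12\Delta v$ for $s>0$. Averaging (6) over the error gives
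$$4P^2\Phi_{PP}(P,\gamma)=v(\sqrt{P\gamma}\,e_1,\varepsilon^2P).\tag{18}$$

Suppose that $\Phi_{PP}(\cdot,\gamma')\le0$ on $(0,P]$. Consider the compact set
$$\Omega=\{(x,s):\ 0\le s\le\varepsilon^2P,\ \varepsilon^2\|x\|^2\le\gamma's\}.$$
By (18), $v\le0$ on the part of $\Omega$ where $\varepsilon^2\|x\|^2=\gamma's$.

The usual maximum principle argument now gives $v\le0$ on all of $\Omega$. Indeed, otherwise $v-\delta s$ would have a positive maximum on $\Omega$ for some $\delta>0$, at a point with $\varepsilon^2\|x\|^2<\gamma's$. At that point $\Delta v\le0$ and $v_s\ge\delta$, contrary to the heat equation.

For $\gamma<\gamma'$, the point in (18) belongs to $\Omega$. Hence $\Phi_{PP}(P,\gamma)\le0$, which proves the first statement.

For $P=1/\gamma$, the right side of (18) tends to $K(1)=(\tau-2)\varphi(1-\tau)$ as $\gamma\to\infty$. This limit is positive when $\tau>2$. ∎

### D. Proof of Lemma 3

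*Part (a).* By (11), $\Theta\log(\Phi_\gamma/\Phi_P)=2+\ell_{n+2}-\ell_n$. It suffices to prove that $\ell_n-\ell_{n+2}\le1$.

Combining the two expressions in (13) with weights $1-w$ and $w$ gives
$$\ell_k=(1-w)\tau\,\mathbb E_kt-w\,\mathbb E_k\zeta_k(bt)-(n+1)w.\tag{19}$$
Let $\psi(t)=B_{n+2}(bt)/B_n(bt)=nR_n(bt)/(bt)$, so that $\mu_{n+2}\propto\psi\mu_n$. By Lemma 5(a),
$$t\psi'/\psi=\zeta_{n+2}(bt)-\zeta_n(bt)\in[-1,0].$$
A decreasing function and an increasing function have nonpositive covariance. Hence
$$\mathbb E_{n+2}\zeta_{n+2}\le\mathbb E_{n+2}\zeta_n\le\mathbb E_n\zeta_n,\qquad d:=\mathbb E_nt-\mathbb E_{n+2}t=-\frac{\operatorname{Cov}_n(t,\psi)}{\mathbb E_n\psi}\ge0 .$$
By (19), $\ell_n-\ell_{n+2}\le(1-w)\tau d$. This settles the case $\tau\le0$.

Let $\tau>0$. By (12), $-\mu_n'/\mu_n=t/w+g(t)$ with $g$ nondecreasing, and this function has mean zero. Integration by parts gives
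$$\mathbb E_n\psi'=\operatorname{Cov}_n(\psi,t/w+g)\le\operatorname{Cov}_n(\psi,t)/w .$$
Since $-\psi'\le\psi/t$, it follows that $d\le w\,\mathbb E_{n+2}[1/t]$.

Next, $\mu_{n+2}(t)/t=j(t)e^{\tau t-t^2/(2w)}$ with $j$ nonnegative and nondecreasing. Another integration by parts gives
$$\mathbb E_{n+2}\Big[\frac\tau t-\frac1w\Big]=\int_0^\infty j(t)\big(e^{\tau t-t^2/(2w)}\big)'dt\le0 .$$
Thus $\tau d\le1$, and (a) follows.

*Part (b).* Let $k=n+2$ and omit the index. Consider a point at which $\ell=-1$. There, the functions $A=1+\eta$ and $S=n+\zeta(bt)-t^2/\rho^2$ both have mean zero. Both $A/t$ and $S/t$ decrease strictly from $+\infty$ to $-\infty$; for $S/t$ this uses $\xi_{n+2}\le n$.

Name the two functions $f$ and $g$ so that their zeros satisfy $t_f\le t_g$, and put $c=f(t_g)/t_g\le0$. Both $f/t-c$ and $g$ have the sign of $t_g-t$. Hence
$$\mathbb E[fg]>c\,\mathbb E[tg]=c\,\mathbb E[(t-t_g)g]\ge0 .$$
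By (14), $\Theta\ell=-\mathbb E[AS]<0$ at every point where $\ell=-1$.

Now $\ell+1\to1$ as $\rho\to0$. Also, $\ell+1=\Theta\log(\rho U)$ must take negative values, because $\rho U\to0$ as $\rho\to\infty$. Therefore $\ell+1$ has exactly one zero in $\rho$, and this zero is simple.

At this zero, with $t_A$ the zero of $A$,
$$a\,\partial_a\ell=\operatorname{Cov}(\eta,\zeta(bt))=\mathbb E\big[A\,(\zeta(bt)-\zeta(bt_A))\big]<0 .$$
By the implicit function theorem, the zero is a smooth function of $a$ with negative derivative. This proves (b).

*Part (c).* Part (a) says that $\Phi_{P\gamma}\Phi_P>\Phi_\gamma\Phi_{PP}$. So $\Phi_{P\gamma}\le0$ implies $\Phi_{PP}<0$. ∎

### E. Proof of Lemma 4

If $\gamma\notin\Gamma_0$, Lemma 1 shows that $\Phi(\cdot,\gamma)$ is strictly concave on the feasible interval. The maximizer is then unique.

Let $\gamma\in\Gamma_0$, and choose $P^\circ<P_{peak}$ with $\Phi_{PP}(P^\circ,\gamma)>0$. The same $P^\circ$ has this property for all nearby gains. Define
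$$G(\lambda,\gamma)=\max_{P^\circ\le P\le P_{peak}}[\Phi(P,\gamma)-\lambda P]-\max_{0\le P\le P^\circ}[\Phi(P,\gamma)-\lambda P].$$
This function is jointly continuous.

No element of $\mathcal M$ lies in $(I_1,\min\{I_2,P_{peak}\})$. By Lemma 1, at most one element lies on each side of this interval. So $\mathcal M$ has two elements $P^-<P^+$ exactly when $G=0$. Otherwise, its single element is above $P^\circ$ if $G>0$ and below $P^\circ$ if $G<0$.

For small $\lambda$ we have $G>0$, since $\Phi_P>0$. For $\lambda>1/P^\circ$ we have $G<0$. By (5), $G(\cdot,\gamma)$ cannot vanish twice. Call its zero $\kappa(\gamma)$. Then $G$ has the sign of $\kappa(\gamma)-\lambda$, and the continuity of $G$ implies that of $\kappa$.

To prove monotonicity, let $\lambda=\kappa(\gamma)$. By (3), $\Phi_P(P^-,\gamma)=\lambda\le\Phi_P(P^+,\gamma)$. Lemma 3(a) then gives
$$\Phi_\gamma(P^+,\gamma)>\Phi_\gamma(P^-,\gamma).$$
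Let $\gamma'\downarrow\gamma$, and let $P'$ maximize $\Phi(P,\gamma')-\lambda P$ on $[0,P^\circ]$. Then $P'\to P^-$. Since $P^+$ is optimal at $\gamma$,
$$\begin{aligned}G(\lambda,\gamma')&\ge[\Phi(P^+,\gamma')-\Phi(P^+,\gamma)]-[\Phi(P',\gamma')-\Phi(P',\gamma)]\\&=(\gamma'-\gamma)\big[\Phi_\gamma(P^+,\gamma)-\Phi_\gamma(P^-,\gamma)+o(1)\big].\end{aligned}$$
Thus $\kappa(\gamma')>\kappa(\gamma)$ for all $\gamma'$ slightly larger than $\gamma$. A continuous function with this property at every point of an interval is strictly increasing there, and $\Gamma_0$ is an interval. The one-sided limits in (b) now follow from the sign of $G$ and the closed graph property.

Finally, fix $\lambda$ and let $\gamma\to\infty$. By Lemma 2, we may take $P^\circ=1/\gamma$. The second maximum in $G$ is at most $\Phi(1/\gamma,\gamma)$, which tends to $\mathcal Q(\tau-1)<1$. The first is at least $\Phi(\delta,\gamma)-\lambda\delta$, which tends to $1-\lambda\delta$ for any small $\delta>0$. Hence $\kappa(\gamma)>\lambda$ for large $\gamma$. ∎

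### F. Proof of Theorem 1

Positivity was noted in Sec. III-B, and (4) shows that $P^*(\gamma)\to0$ as $\gamma\to\infty$. By Lemma 4, $P^*$ is continuous except possibly at one point $\tilde\gamma$. At that point it is right-continuous and jumps upward.

*The policy crosses the curve $P_0$ at most once.* Let $D=P^*-P_0$, and let $\gamma_1\ne\tilde\gamma$ be a zero of $D$. By Lemma 3, $\Phi_{P\gamma}=0$ and $\Phi_{PP}<0$ at $(P^*(\gamma_1),\gamma_1)$. There are two cases.

- If $\Phi_P>\lambda^*$ at this point, then $P^*=P_{peak}$ near $\gamma_1$ by (3).
- If $\Phi_P=\lambda^*$, then the equation $\Phi_P(\pi(\gamma),\gamma)=\lambda^*$ has a smooth local solution with $\pi(\gamma_1)=P^*(\gamma_1)$ and $\pi'(\gamma_1)=0$. By (3) and continuity, $P^*=\min\{\pi,P_{peak}\}$ near $\gamma_1$.

In both cases $P^*$ has derivative zero at $\gamma_1$, so $D'(\gamma_1)=-P_0'(\gamma_1)>0$. Therefore, on each interval of continuity, $D$ has at most one zero, and it passes from negative to positive there.

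If there is a jump, Lemma 3(c) gives $P^-\le I_1(\tilde\gamma)<P_0(\tilde\gamma)$. Hence $D<0$ on all of $(0,\tilde\gamma)$.

It follows that there is $\gamma^*\in[0,\infty]$ with $D<0$ on $(0,\gamma^*)\setminus\{\tilde\gamma\}$ and $D>0$ on $(\gamma^*,\infty)$. Moreover, $\gamma^*\ge\tilde\gamma$ if there is a jump.

*Monotonicity.* For $\gamma<\gamma'$, adding the two optimality inequalities gives
$$\int_\gamma^{\gamma'}\!\!\int_{P^*(\gamma)}^{P^*(\gamma')}\Phi_{P\gamma}(P,u)\,dP\,du\ge0.\tag{20}$$
Near a continuity point with $D\ne0$, the graph of $P^*$ lies in a rectangle on which $\Phi_{P\gamma}$ has the sign of $-D$. By (20), $P^*$ is locally nondecreasing where $D<0$ and locally nonincreasing where $D>0$. Since the jump is upward, (i) and (iii) follow. We have $\gamma^*<\infty$ because $P^*$ is positive and tends to zero.

By (i), the set $\{P^*=P_{peak}\}$ is an interval. Suppose that $P^*$ were equal to a constant below $P_{peak}$ on an open interval. Differentiating (3) would give $\Phi_{P\gamma}=0$ there, and hence $P^*=P_0$. This contradicts $P_0'<0$ and proves (ii).

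If $\varepsilon=0$, then $P_0(\gamma)\to\infty$ as $\gamma\to0$, whereas $P^*\le1/\lambda^*$. Hence $\gamma^*>0$. ∎

### G. Proof of Theorem 2

By Lemma 4, the range of $\kappa$ is $(\lambda_c,\infty)$. So $P^*$ has a jump if and only if $\lambda^*>\lambda_c$. Its location and the interval it passes over are given by Lemma 4(b).

By the proof of Proposition 1, $p(\lambda)$ is nonincreasing and takes the value $\overline P$ only at $\lambda^*$. Thus $\lambda^*>\lambda_c$ is equivalent to $\overline P<\overline P_c$.

Statement (i) holds because $\lambda_c<\infty$ exactly when $\Gamma_0\ne\emptyset$, and because $P_\lambda>0$. For $\alpha\ge\mathcal Q(2)$, statement (ii) is immediate. Assume from now on that $\alpha<\mathcal Q(2)$. There are three cases.

1) *$\varepsilon=0$ and $P_{peak}=\infty$.* Here $\Phi$ depends only on $P\gamma$. Hence $\Gamma_0=(0,\infty)$, $\kappa(\gamma)=\gamma\kappa(1)$, and $\lambda_c=0$.

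2) *$\varepsilon=0$ and $P_{peak}<\infty$.* Here $I_1=t_1^2/\gamma$ and $\gamma_0=t_1^2/P_{peak}$. By (3) and concavity on $[0,I_1]$,
$$\Phi_P(I_1,\gamma)\le\kappa(\gamma)\le\Phi_P(P^+,\gamma),\qquad I_1<P^+\le P_{peak}.$$
As $\gamma\downarrow\gamma_0$, we have $I_1\to P_{peak}$. Both bounds therefore tend to $\Phi_P(P_{peak},\gamma_0)=t_1\varphi(t_1-\tau)/(2P_{peak})$.

3) *$\varepsilon>0$.* Here $\kappa(\gamma)=\Phi_P(P^-,\gamma)$, and $\varepsilon^2P^-<1$ by Lemma 1. The function $CU_n$ in (11) is continuous and positive on the compact set $0\le\rho\le1$, $0\le a\le\sqrt{\gamma_0+1}/\varepsilon$. So $\kappa$ is bounded away from zero on $(\gamma_0,\gamma_0+1]$, and $\lambda_c>0$. If also $P_{peak}=\infty$, then $\Phi-\lambda P$ depends on $(P,\gamma,\lambda,\varepsilon)$ only through $(\varepsilon^2P,\gamma/\varepsilon^2,\lambda/\varepsilon^2)$. Hence $\lambda_c=c(\alpha,n)\varepsilon^2$.

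These cases prove (iii) and the first sentence of (ii). The rest of (ii) follows from $P_{\lambda_c}\le1/\lambda_c$ and from the fact that $P_{\lambda_c}(\gamma)\to0$ as $\gamma\to\infty$, by (4). ∎

## REFERENCES

[1] S. Sarıtaş, B. Dulek, A. D. Sezer, S. Gezici, and S. Yüksel, "Optimal power allocation for average detection probability criterion over flat fading channels," *IEEE Trans. Signal Process.*, vol. 65, no. 6, pp. 1383–1398, 2017.

[2] A. J. Goldsmith and P. P. Varaiya, "Capacity of fading channels with channel side information," *IEEE Trans. Inf. Theory*, vol. 43, no. 6, pp. 1986–1992, 1997.

[3] B. Dulek, S. Gezici, and O. Arikan, "Convexity properties of detection probability under additive Gaussian noise: Optimal signaling and jamming strategies," *IEEE Trans. Signal Process.*, vol. 61, no. 13, pp. 3303–3310, 2013.

[4] C. Öztürk, B. Dulek, and S. Gezici, "Convexity properties of detection probability for noncoherent detection of a modulated sinusoidal carrier," *IEEE Trans. Veh. Technol.*, vol. 67, no. 12, pp. 12410–12415, 2018.

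[5] Z.-J. Wang, "Optimal stochastic waveform for MIMO detection," arXiv:2612.23188, 2026.

[6] S. Loyka, V. Kostina, and F. Gagnon, "On convexity of error rates in digital communications," arXiv:1304.8102, 2013.

[7] P. Milgrom and C. Shannon, "Monotone comparative statics," *Econometrica*, vol. 62, no. 1, pp. 157–180, 1994.

[8] H. J. Brascamp and E. H. Lieb, "On extensions of the Brunn-Minkowski and Prékopa-Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation," *J. Funct. Anal.*, vol. 22, no. 4, pp. 366–389, 1976.

[9] S. Karlin, F. Proschan, and R. E. Barlow, "Moment inequalities of Pólya frequency functions," *Pacific J. Math.*, vol. 11, no. 3, pp. 1023–1033, 1961.

[10] G. N. Watson, *A Treatise on the Theory of Bessel Functions*, 2nd ed. Cambridge University Press, 1944.

[11] Y. Yu, "On log-concavity of the generalized Marcum Q function," arXiv:1105.5762, 2011.

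[12] D. Ruiz-Antolín and J. Segura, "A new type of sharp bounds for ratios of modified Bessel functions," arXiv:1606.02008, 2016.
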